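# "WHO BETS FIRST?" – THE SUBSIDY NEEDED TO QUEUE FORECASTERS WHO PRIVATELY KNOW THEIR PRECISION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A forecaster who has heard from everyone else has little private advantage left and is cheap to pay. The one who speaks first is expensive. A firm that subsidizes a sequence of bets therefore cares about their order. So do the bettors, who will misrepresent their expertise to obtain a better place.

Fang, Stinchcombe and Whinston [3] (see also [4]) introduced a family of reward functions under which a bet reveals both a Gaussian signal and its precision. They find that a sequential market is cheapest when the least precise agent goes first, but remark that the firm cannot form this queue without observing the precisions. They then propose a Dutch auction for the right to bet next, and analyze it for two agents.

Later work extends the one-shot elicitation of confidence to other distributions [5, 6], selects a supplier of data by auction [9], and rewards timely reports [14]. To our knowledge, the allocation of places in this betting queue has not been treated as an optimal design problem. We ask three questions.

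1. What is the least subsidy over all ways of allocating the places?
2. Which agent should bet first?
3. Is the Dutch auction optimal?

We keep the reward family and the Gaussian signals of [3], with independent and identically distributed precisions. We require every agent to bet once, and we do not let the allocation depend on the values of the signals. The firm may use messages, lotteries and fees, and may withhold earlier bets.

In this setting, the queue recommended in [3] is as expensive to implement as any order can be. It costs as much as letting everyone bet simultaneously. When precision has a nondecreasing hazard rate, the opposite order is nearly optimal. We implement it by a *laddered betting market*, which uses neither fees nor the distribution of precisions. Its subsidy is at most three times the minimum, and the ratio tends to one in large markets if the density is bounded. Under a further bound on dispersion, we find the least subsidy exactly for every number of agents.

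We also construct an equilibrium of the Dutch auction for every number $N\ge2$ of agents. It always costs strictly more than the laddered market. Finally, we treat the distribution assumed in [3], whose hazard rate decreases. There the least subsidy is $(2+o(1))/N^2$, and it is reached by auctioning only the first place. The Dutch equilibrium costs asymptotically at least twice as much.

Several ideas come from auction theory. Our virtual cost follows Myerson [13], although here the queue constrains the second derivative of an agent's rent rather than the first. Building the terms of each position from those of the next is the idea of the laddered keyword auction of Aggarwal, Goel and Motwani [1]. Auction formats are known to be inequivalent when quantity is endogenous [7] or bidders are not risk neutral [10], and sequential sales of identical goods are analyzed in [8, 11, 12]. What is special here is that each winner's type changes the value of every remaining place.

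Section 2 gives the model and the results, and Section 3 discusses their limits. The proofs are in the Appendix.

## 2. Model and Analysis

### 2.1. The Model.

A firm wants to forecast $X\sim N(0,1)$. Each of $N$ risk-neutral agents privately observes a precision $\tau_i$ and a signal $s_i=X+\varepsilon_i/\sqrt{\tau_i}$, where $\varepsilon_i$ is standard normal. The variables $X$, $\varepsilon_i$ and $\tau_i$ are mutually independent. The precisions have a common distribution $F$ on $[1,\bar\tau)$, where $\bar\tau\le\infty$, with a density $f$ that is continuous and positive there.

Write $\bar F=1-F$. The hazard rate is $h=f/\bar F$, and the ordered precisions are $\tau_{(1)}\ge\dots\ge\tau_{(N)}$. A queue is *descending* if more precise agents bet earlier, and *ascending* if they bet later.

As in [3], an agent who reports $r$ and bets $B$ receives
$$R_a(B,r,X)=2\sqrt B\,[a-(r-X)^2].$$
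If she has seen other signals of total precision $c$, her posterior variance is $v=1/(1+c+\tau_i)$. She optimally reports her posterior mean and bets $(a-v)_+^2$. Her expected net gain is also $(a-v)_+^2$. A positive bet and its report reveal $(s_i,\tau_i)$. When all earlier bets are published, we call $T=1+c$ the *public precision*.

**Definition 2.1.** A *market* is a procedure of the following kind, together with a Bayes–Nash equilibrium of it.

1. Agents may send messages, and the firm calls each agent once. It shows her some of the pairs $(s_j,\tau_j)$ recovered from earlier bets, sets a fee of either sign, and names a parameter $a_i$. She bets under $R_{a_i}$ and leaves. She has no other access to the signals of others.
2. The firm's decisions and the agents' messages may be random and may depend on the history, but not on $X$ or on the values of the signals.
3. Every type has a nonnegative expected gain, an integrable fee and a square-integrable $a_i$. With probability one, every agent bets a positive amount.

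The *subsidy* is the firm's expected net payment. Its infimum over all markets is $C_N$.

This covers the simultaneous market of [3] with $a=1/2$, its sequential market with $a=1/(T+1)$, and its Dutch auction.

### 2.2. The cost of a queue.

Define the *virtual cost*
$$\psi(\tau)=\frac{2}{f(\tau)}\int_\tau^{\bar\tau}\bar F(t)\Big(\frac{1+\tau}{1+t}\Big)^2dt .$$

**Proposition 2.1.**

1. *In any market, let $c_i$ be the total precision shown to agent $i$. The subsidy is at least*
$$E\sum_{i=1}^N\frac{\psi(\tau_i)}{(1+c_i+\tau_i)^4}.$$
2. *Every market with an ascending queue has subsidy at least $N\,E\big(\frac12-\frac1{1+\tau}\big)^2$, the subsidy of the simultaneous market.*

Any order can be arranged at the simultaneous cost: ask for the precisions, show nothing, and set $a=1/2$. Part 2 thus says that insisting on the ascending order forfeits the whole benefit of sequential betting. An expert can pose as a novice and be called first.

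For the descending queue with all bets published, the bound in part 1 equals
$$L_N=E\sum_{k=1}^N\frac{\psi(\tau_{(k)})}{(1+\tau_{(1)}+\dots+\tau_{(k)})^4}.$$

**Proposition 2.2.** *Suppose that $h$ is nondecreasing.*

1. *$C_N\ge L_N$ for every $N$.*
2. *If also $E\tau\le4f(1)$, then $C_N=L_N$ for every $N$, and descending queues approach this infimum.*

Part 2 applies, for example, when $\tau$ is uniform on $[1,\bar\tau]$ with $\bar\tau\le3$, or when $\tau-1$ is exponential with mean at most $3/2$. The markets in its proof use fees, and they combine very small bets with rare large ones. The next design needs no fees and keeps $a$ within the range used in [3].

### 2.3. Laddered betting market.

An *offer* $(T,a)$ consists of a public precision and a possibly random parameter. Its value to type $\tau$ is $E\big(a-\frac1{T+\tau}\big)_+^2$. The following lemma turns an offer for a late place into an offer for an earlier place that attracts the types above a chosen threshold $b$.

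**Lemma 2.2.** (Lifting an offer) *Let $T,b\ge1$ and $T^+\ge T+b$. Let $(T^+,a^+)$ be an offer with $\frac1{T^++b}\le a^+\le\frac1{T^++1}$. Put $\lambda=\big(\frac{T+b}{T^++b}\big)^2$ and*
$$a=\frac1{T+b}+\frac{\xi}{\lambda}\Big(a^+-\frac1{T^++b}\Big),$$
*where $\xi$ is an independent Bernoulli variable with mean $\lambda^2$. Then $\frac1{T+b}\le a\le\frac1{T+1}$. The two offers have the same value and the same slope at $\tau=b$. Types above $b$ weakly prefer $(T,a)$, and types below $b$ weakly prefer $(T^+,a^+)$.*

In the *laddered market*, agents report their precisions and are called in descending order of the reports. All bets are published. For a given agent, let $b_1\ge\dots\ge b_{N-1}$ be her rivals' reports, and put $T_k=1+b_1+\dots+b_{k-1}$.

- Her offer for place $N$ is $(T_N,\,1/(T_N+1))$.
- Her offer for place $k<N$ is the lift of her offer for place $k+1$, with $T=T_k$ and $b=b_k$.

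She receives the offer for the place that she wins.

**Proposition 2.3.**

1. *Truthful reporting is an equilibrium of the laddered market. It remains optimal for an agent who knows her rivals' precisions.*
2. *If $h$ is nondecreasing, the subsidy is at most $3C_N$ for every $N$.*
3. *If $h$ is nondecreasing and $f$ is bounded, then both the subsidy and $C_N$ equal $(1+o(1))L_N$ as $N\to\infty$.*

### 2.4. The Dutch auction with many agents.

In the Dutch auction of [3], the firm raises $a$ from $0$ toward the cap $1/(T+1)$. The first agent to stop the clock bets at the current $a$. Her bet is published and the clock restarts. If nobody stops it, we let a random remaining agent bet at the cap.

Put $P_1(\tau,T)=\big(\frac1{T+1}-\frac1{T+\tau}\big)^2$. For $n\ge2$, consider
$$\partial_\tau P_n(\tau,T)=\frac{2\sqrt{F(\tau)^{n-1}P_n(\tau,T)}}{(T+\tau)^2}+(n-1)f(\tau)P_{n-1}(\tau,T+\tau),\qquad P_n(1,T)=0.\tag{1}$$
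For $n=2$ and $T=1$, this is the first-order condition of the timing problem in [3].

**Proposition 2.4.** *Let $N\ge2$.*

1. *Equation (1) has a unique solution. It is a Bayes–Nash equilibrium for each agent, when $n$ agents remain, to stop at*
$$\theta_n(\tau,T)=\frac1{T+\tau}+\sqrt{\frac{P_n(\tau,T)}{F(\tau)^{n-1}}}.$$
*For $n\ge2$ this strictly decreases in $\tau$, so the queue is descending.*
2. *In this equilibrium, each of the first $N-1$ places costs strictly more in expectation than in the laddered market. The last place costs the same.*

No hazard rate condition is needed. The gap arises because an agent's gain is the mean square of her margin $a-v$, while the extra gain of a slightly better type is proportional to its mean. Random terms deliver a given gain with a smaller mean, so rents grow more slowly with precision. The winner of a Dutch auction faces no such randomness.

### 2.5. Uniformly distributed variances.

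In [3] the variance $1/\tau$ is uniform on $[0,1]$, so $F(\tau)=1-1/\tau$. The hazard rate decreases, and the best order changes.

Consider the *one-auction market*. Agents report their precisions, and the firm draws a uniformly random permutation of them. The agent with the highest report bets first. The others follow in the order of the permutation, see all earlier bets, and receive $a=1/(T+1)$. The winner receives the lift of the offer that she would have had as a loser, with $T=1$ and $b$ equal to the highest rival report.

**Proposition 2.5.** *Let $F(\tau)=1-1/\tau$, and let $N\to\infty$.*

1. *Truthful reporting is an equilibrium of the one-auction market. Both its subsidy and $C_N$ equal $(2+o(1))/N^2$.*
2. *Every market with a descending queue costs at least $(2.11-o(1))/N^2$.*
3. *The Dutch equilibrium of Proposition 2.4 costs at least $(4-o(1))/N^2$.*

With this heavy tail, the ordinary agents together know much more than the few experts. Once the best expert has spoken, the firm does better to hear part of the crowd before paying the second best.

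## 3. Conclusion and Future Research

Private knowledge of precision overturns the case for letting the weakest forecaster speak first. With a nondecreasing hazard rate, calling the strongest first on laddered terms is within a factor of three of optimal, and it is asymptotically optimal when the density is bounded. With uniform variances, a single auction is asymptotically enough. We have not found the exact value of $C_N$ for finite $N$ outside Proposition 2.2(2), and we do not claim that the Dutch equilibrium is unique.

The lower bounds concern the reward family of [3]. That family fixes the strength of incentives: an agent who bets as if her variance were $v'$ instead of $v$, both below $a$, loses $(v-v')^2$. Rescaling all net payments would rescale our costs. Mechanisms that score each agent on a pooled forecast, as if she were last [14], lie outside Definition 2.1. So do side bets that exploit the correlation of signals, in the manner of Crémer and McLean [2].

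We have also required everyone to participate. A firm that cares little about accuracy would exclude some agents. Choosing the participants jointly with their order is a natural next problem.

## Appendix: Proofs

We often index an agent by $z=1/(1+\tau)\le1/2$. Put $\rho(z,c)=1/(1+cz)$. Her posterior variance is $v(z,c)=z\rho(z,c)$. It is increasing and concave in $z$, with derivative $\rho^2$, and
$$\Delta:=v(z',c)-v(z,c)=(z'-z)\,\rho(z,c)\,\rho(z',c).\tag{2}$$
For a function $W$, write $D_W(z,z')=W(z)-W(z')-W'(z')(z-z')$.

### Proof of Proposition 2.1

Fix an agent, and let $U(z)$ be her equilibrium gain. Let $E_{z'}$ denote expectation over the fee, $a$ and $c$ assigned to type $z'$. By Definition 2.1(2), any type $z$ can obtain the same distribution by imitating $z'$ until she is called. She then gains
$$\pi_{z'}(z)=E_{z'}\big[(a-v(z,c))_+^2-\text{fee}\big].$$
Each $\pi_{z'}$ is convex, differentiable and nonincreasing. Equilibrium gives $U\ge\pi_{z'}$, with equality at $z'$. Hence $U$ is convex and nonincreasing.

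For almost every $z'$, the function $U$ is twice differentiable at $z'$ and the margin $y=a-v(z',c)$ is almost surely positive. At such a point, $U'(z')=-2E_{z'}[y\rho(z',c)^2]$. For $z<z'$,
$$U(z)\ge U(z')+2E_{z'}[y\Delta]+E_{z'}\Delta^2,\qquad \Delta\ge(z'-z)\rho(z',c)^2.$$
With $Q(z')=E_{z'}\rho(z',c)^4$, this gives
$$D_U(z,z')\ge Q(z')(z'-z)^2.\tag{3}$$
Thus $U''\ge2Q$ almost everywhere. Since $U$ is convex, nonincreasing and nonnegative,
$$U(z)\ge2\int_z^{1/2}(u-z)Q(u)\,du.\tag{4}$$

Now average over $z$ and substitute $u=1/(1+t)$. We have
$$E(u-z)_+=\int_t^{\bar\tau}\frac{\bar F(x)}{(1+x)^2}\,dx,\qquad Q(u)=(1+t)^4E_u(1+c+t)^{-4}.$$
So the right side of (4) has mean exactly $E[\psi(\tau_i)(1+c_i+\tau_i)^{-4}]$. The subsidy is the sum of the agents' expected gains, which proves part 1.

In an ascending queue, type $z'$ is first with probability tending to one as $z'\uparrow1/2$. Hence $Q(z')\to1$. Since $U(z)\ge D_U(z,z')$ for $z<z'$, inequality (3) gives $U(z)\ge(1/2-z)^2$. ∎

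### Proof of Proposition 2.2

*Part 1.* We have
$$\frac{\psi(\tau)}\tau=\frac{2(1+\tau)}{\tau h(\tau)}\int_0^\infty\frac{\bar F(\tau+(1+\tau)x)}{\bar F(\tau)}\,\frac{dx}{(1+x)^2}.$$
This is nonincreasing in $\tau$ when $h$ is nondecreasing.

For a given order, the sum in Proposition 2.1 is smallest when all earlier bets are shown. We now use the interchange argument of Smith [15]. Take adjacent agents with precisions $\alpha<\beta$, preceded by public precision $T$. Placing $\alpha$ first rather than $\beta$ increases the sum by
$$\psi(\alpha)\int_{T+\alpha}^{T+\alpha+\beta}4x^{-5}dx-\psi(\beta)\int_{T+\beta}^{T+\alpha+\beta}4x^{-5}dx.$$
The intervals have lengths $\beta$ and $\alpha$, the integrand has the larger average on the first, and $\beta\psi(\alpha)\ge\alpha\psi(\beta)$. So the expression is nonnegative, and the descending order minimizes the sum at every profile.

*Part 2.* Take the descending queue with all bets published. Type $t$ sees precision $c(t)=\sum_{j\ne i}\tau_j1\{\tau_j>t\}$. Let $Q$ be the corresponding function, and let $U^*$ be the right side of (4). Then $N\,EU^*=L_N$. The function $Q$ is continuous and tends to $1$ as the precision tends to $\bar\tau$, so it is uniformly continuous in $z$.

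*Step 1.* We show that
$$D_{U^*}(z,z')\ge E_{z'}\Delta^2\qquad(z<z').\tag{5}$$
This is an equality if $N=1$, so let $N\ge2$. Fix $z=1/(1+\tau)$, and let $z'=1/(1+t)$ with $t\le\tau$. Let $J(t)$ be the left side of (5) minus the right side. As $J(\tau)=0$, it suffices to prove $J'\le0$.

Write $p=\rho(z',c)$ and $q=\rho(z,c)$, so that $p\le q\le1$. Put $\varphi(c)=p^2q^2$ and $\chi(c)=p^4q$. Let $c^-$ be the sum $c(t)$ with one rival omitted. Differentiating, and using $q-p=c(z'-z)pq$, gives
$$\frac{J'(t)}{(z'-z)^2}=2z'^2E\big[c(t)\chi(c(t))\big]-(N-1)f(t)\,E\big[\varphi(c^-)-\varphi(c^-+t)\big].$$
The last term accounts for overtaking a rival of precision $t$.

Let $M(t)=\int_t^{\bar\tau}xf(x)dx$. Since $\chi$ decreases, symmetry among the rivals gives
$$E[c(t)\chi(c(t))]\le(N-1)M(t)\,E\chi(c^-+t).$$
The mean residual life $m(t)=\int_t^{\bar\tau}\bar F/\bar F(t)$ is nonincreasing. Hence so is
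$$\frac{M(t)}{t(1+t)f(t)}=\frac{1+m(t)/t}{(1+t)h(t)}.$$
At $t=1$ this ratio is $E\tau/(2f(1))\le2$. Thus $z'M(t)\le2tf(t)$, and it remains to check that
$$\varphi(c^-)-\varphi(c)\ge4tz'\chi(c),\qquad c=c^-+t.\tag{6}$$

Evaluate $p$ and $q$ at this $c$, and note that $cz'p=1-p$. There are two cases.

- If $c^-=0$, then $p\le2/3$, and (6) reads $1-p^2q^2\ge4(1-p)p^3q$. This follows from $q\le1$ and $1+p\ge4p^3$.
- Otherwise $c^-\ge1$, so $p\le1/2$. Since $\varphi$ is convex, the left side of (6) is at least $-t\varphi'(c)$. Moreover,
$$c\,[-\varphi'(c)-4z'\chi(c)]=2p^2q\,(q-p)(2-2p-q)\ge0.$$

This proves (5).

*Step 2.* Fix $\delta\in(0,1/2)$. We implement $U(z)=U^*(z)+2\delta(1-z)^2$. Choose $\kappa>0$ such that $Q$ varies by at most $\delta/2$ on intervals of length $\kappa$.

Agents report their types and are called in descending order of precision. For a report $z'$, put $\eta=\delta\min(z',\kappa)/4$. With probability $1-\delta$, the agent sees all earlier bets and gets $a=v(z',c)+\eta$. Otherwise she sees nothing and gets $a=A$, chosen below.

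The first branch is worth $\pi(z)=E_{z'}(\eta+\Delta)_+^2$ to type $z$. By (2),
$$\Delta-(z'-z)\rho(z',c)^2=(z'-z)^2\,c\,\rho(z,c)\rho(z',c)^2\le(z'-z)^2/z'.$$
Therefore
$$D_\pi(z,z')\le\tfrac\delta2(z-z')^2+E_{z'}\big[(\eta+\Delta)_+^2-\eta^2-2\eta\Delta\big].$$
The bracket is at most $\Delta^2$, and it is at most $2\eta|\Delta|$ when $\Delta\le0$. We bound its expectation in three ranges.

- For $z<z'$, it is at most $D_{U^*}(z,z')$ by (5).
- For $0<z-z'\le\kappa$, it is at most $Q(z')(z-z')^2\le D_{U^*}(z,z')+\frac\delta2(z-z')^2$.
- For $z-z'>\kappa$, it is at most $2\eta(z-z')\le\frac\delta2(z-z')^2$.

Hence $D_\pi\le D_{U^*}+\delta(z-z')^2$ throughout.

Since $|\pi'(z')|\le2\eta<2\delta\le-U'(z')$, we can choose $A>z'$ so that
$$W(z)=(1-\delta)\pi(z)+\delta(A-z)_+^2-\text{fee}$$
has slope $U'(z')$ at $z'$. Choose the fee so that $W(z')=U(z')$. Then
$$D_W\le D_{U^*}+2\delta(z-z')^2=D_U,$$
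so $W\le U$ and truthful reporting is optimal. Truthful agents bet a positive amount in both branches. The subsidy is at most $L_N+2N\delta$, and $\delta$ is arbitrary. ∎

### Proof of Lemma 2.2

Write $v=1/(T+b)$, $w=1/(T+\tau)$ and $\Delta=v-w=(\tau-b)vw$. Define $v_+$, $w_+$ and $\Delta_+$ in the same way from $T^+$. Then $\lambda=v_+^2/v^2$. Put $y=a^+-v_+\ge0$. The bounds on $a$ follow from
$$\frac y\lambda\le(b-1)v^2\,\frac{T^++b}{T^++1}\le(b-1)v^2\,\frac{T+b}{T+1}=\frac1{T+1}-v.$$
At $\tau=b$, both offers have value $Ey^2$ and slope $2v_+^2Ey$. For every $\tau$, direct calculation gives
$$\Delta_+-\lambda\Delta=(\tau-b)^2v_+^2(w-w_+)\ge0.$$

If $\tau\le b$, the lifted offer is worth $E\max(y+\lambda\Delta,0)^2$. This is at most $E\max(y+\Delta_+,0)^2$, the value of the original offer.

If $\tau\ge b$, the lifted offer is worth $Ey^2+2\lambda\Delta Ey+\Delta^2$. Its advantage over the original is
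$$(\tau-b)^2\big[v^2w^2-v_+^2w_+^2-2v_+^2(w-w_+)Ey\big].$$
Let $d=T^+-T$. Then $w-w_+=dww_+$, and
$$v^2w^2-v_+^2w_+^2\ge(v^2-v_+^2)ww_+\ge2dv\,v_+^2ww_+.$$
Finally, $y\le1/(T^++1)\le v$. So the advantage is nonnegative. ∎

### Proof of Proposition 2.3

*Part 1.* Set $b_N=1$ and $b_0=\bar\tau$. By downward induction, the offer for place $k$ satisfies $\frac1{T_k+b_k}\le a_k\le\frac1{T_k+1}$, so every lift is defined. The offers do not depend on the agent's own report. By Lemma 2.2, she weakly prefers place $k$ to place $k+1$ if $\tau\ge b_k$, and the reverse if $\tau\le b_k$. Her truthful place is therefore best. Her bet is positive unless $\tau=b_k$, which has probability zero.

*Part 2.* Fix the rivals. Her truthful gain $u$ is continuously differentiable by Lemma 2.2, and both $u$ and its derivative vanish at $\tau=1$. For $b_k<\tau<b_{k-1}$, put $c=T_k-1$ and $y=a_k-v\ge0$, where $v$ is her posterior variance. Then $u=Ey^2$, and $cy\le1-cv=\rho$. Hence
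$$u_{zz}=2\rho^4+4c\rho^3Ey\le6\rho^4,\qquad u_{\tau\tau}=2v^4-4v^3Ey\le2v^4.\tag{7}$$
Integrate the first inequality twice and average as after (4). The subsidy is at most $3L_N\le3C_N$.

*Part 3.* The second inequality in (7) bounds the subsidy by $L_N^+$, defined like $L_N$ with
$$\psi^+(\tau)=\frac2{f(\tau)}\int_\tau^{\bar\tau}\bar F$$
in place of $\psi$. It suffices to prove $L_N^+\le(1+o(1))L_N$.

We have $(1+x)^{-2}\ge1-2x$, and
$$\int_\tau^{\bar\tau}(t-\tau)\bar F(t)\,dt=\int_\tau^{\bar\tau}m\bar F\le m(\tau)\int_\tau^{\bar\tau}\bar F.$$
Thus $\psi/\psi^+\ge1-2m(\tau)/(1+\tau)$, which tends to one as $\tau\to\bar\tau$. Given $\epsilon>0$, choose $\tau_0<\bar\tau$ with $\psi^+\le(1+\epsilon)\psi$ above $\tau_0$.

An agent below $\tau_0$ has $c\ge K$, where $K\sim\mathrm{Bin}(N-1,\bar F(\tau_0))$ counts her rivals above $\tau_0$. Such agents together contribute $O(N\,E(1+K)^{-4})=O(N^{-3})$ to $L_N^+$.

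On the other hand, $\psi^+\ge\bar F^2/(\sup f)^2$. With probability at least $1/4$ we have $\bar F(\tau_{(1)})\ge1/N$, and then $\tau_{(1)}\le1+(\log N)/f(1)$. The first term alone therefore gives $L_N^+=\Omega(N^{-2}\log^{-4}N)$. Hence $L_N^+\le(1+\epsilon)L_N+o(L_N^+)$. ∎

### Proof of Proposition 2.4

We use a comparison principle. Let $\beta,\gamma\ge0$. Suppose that $P\ge0$ and $\tilde P>0$ on $(1,\bar\tau)$, that both vanish at $1$, and that
$$P'\le\beta\sqrt P+\gamma,\qquad\tilde P'\ge\beta\sqrt{\tilde P}+\gamma.$$
Then $P\le\tilde P$, because $\sqrt P-\sqrt{\tilde P}$ is nonincreasing wherever it is positive.

*Step 1: the timing functions.* Put $y_n=\sqrt{P_n/F^{n-1}}$. We show by induction that, for $\tau>1$, the function $y_n$ is positive, continuous, nonincreasing in $T$ and at most $y_1$, and that $\theta_n$ is nonincreasing in $\tau$. These statements are clear for $n=1$.

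Let $n\ge2$. Peano's theorem gives a solution of (1), which is global because the right side grows sublinearly. The last term of (1) makes every solution positive for $\tau>1$. Comparison gives uniqueness and monotonicity in $T$, and uniqueness gives continuous dependence on $T$.

Fix $T$, and write $y=y_n(\cdot,T)$, $\theta=\theta_n(\cdot,T)$ and $w(\tau)=y_{n-1}(\tau,T+\tau)$. Since $w\le y_1(\cdot,T)$, the function $F^{n-1}y_1^2$ is a supersolution of (1). Hence $y\le y_1$. It follows that $\theta$ respects the cap and tends to it as $\tau\downarrow1$. Equation (1) becomes
$$2Fy\,\theta'=(n-1)f\,(w^2-y^2).\tag{8}$$

For $\tau<\tau'$, the induction hypothesis gives
$$w(\tau')\le y_{n-1}(\tau',T+\tau)\le w(\tau)+\frac1{T+2\tau}-\frac1{T+\tau+\tau'}.$$
Thus $\phi(\tau)=w(\tau)+1/(T+\tau)$ strictly decreases. Wherever $y<w$, equation (8) shows that $y-w=\theta-\phi$ increases. If $y-w$ were negative somewhere, it would therefore stay below a negative constant as $\tau\downarrow1$. This is impossible because $w\to0$.

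So $y\ge w$ and $\theta'\le0$. If $\theta$ were constant on an interval, (8) would give $\theta=\phi$ there, a contradiction. Hence $\theta$ strictly decreases.

*Step 2: best responses.* After any history generated by a unilateral deviation, the remaining rivals are independent draws from $F$ truncated above at some $b$. We show by induction on $n$ that type $\tau$ optimally imitates $\min(\tau,b)$. A lone agent waits for the cap, which settles $n=1$.

Stopping before every possible rival type is no better than imitating a type close to $b$. So we may suppose that she stops at $\theta(t)$ for some $t\le b$. Let $\omega(\tau,x)^2$ be her optimal continuation value after losing to type $x$, with $\omega\ge0$. Up to a positive constant factor, her payoff is
$$\Pi(t)=F(t)^{n-1}\Big(\theta(t)-\frac1{T+\tau}\Big)_+^2+\int_t^b\omega(\tau,x)^2\,d\big[F(x)^{n-1}\big].$$

Put $d=\frac1{T+t}-\frac1{T+\tau}$. By induction, $\omega(t,t)=w(t)$. Under any fixed continuation strategy, types $t$ and $\tau$ face the same distribution of offers, and their margins differ by at most $|d|$. Minkowski's inequality, followed by a supremum over strategies, gives
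$$|\omega(\tau,t)-w(t)|\le|d|.$$

Evaluate $y$ and $w$ at $t$. By (8), $\Pi'(t)$ has the sign of
$$S=(y+d)_+\Big(d+\frac{w^2}y\Big)-\omega(\tau,t)^2.$$
Now use $y\ge w$ and the identity
$$(y+d)\Big(d+\frac{w^2}y\Big)-(w+d)^2=\frac{d\,(y-w)^2}{y}.$$

- If $d\ge0$, then $\omega\le w+d$, so $S\ge0$.
- If $-w\le d<0$, then $\omega\ge w+d\ge0$, so $S\le0$.
- If $d<-w$, then $d+w^2/y<0$, so $S\le0$.

Thus $\Pi$ is nondecreasing for $t<\tau$ and nonincreasing for $t>\tau$. This proves part 1.

*Step 3: costs.* Consider a ladder among $n$ agents that starts at public precision $T$. Let $Y$ be the margin of the top agent, whose type is $\tau$, and define
$$\hat P_n(\tau,T)=E\big[Y^2\,1\{\text{all }n-1\text{ rivals are below }\tau\}\big].$$
Then $\hat P_1=P_1$. When the best rival has precision exactly $\tau$, Lemma 2.2 makes the first two offers equally valuable. The second of these is the top offer of an $(n-1)$-agent ladder starting at $T+\tau$. Leibniz's rule therefore gives
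$$\partial_\tau\hat P_n=\frac{2E[Y\,1\{\text{all rivals are below }\tau\}]}{(T+\tau)^2}+(n-1)f(\tau)\hat P_{n-1}(\tau,T+\tau).$$

For $n\ge2$ the margin $Y$ is not constant, since it varies with the best rival's precision when $\xi=0$. By the Cauchy–Schwarz inequality, the expectation above is strictly less than $\sqrt{F^{n-1}\hat P_n}$. Induction and comparison give $\hat P_n\le P_n$. Substituting this back gives $\partial_\tau\hat P_n<\partial_\tau P_n$, so $\hat P_n<P_n$ for $\tau>1$.

Finally, condition on the precisions of the first $k$ bettors, and put $n=N-k+1$. Place $k$ costs $P_n/F^{n-1}$ in the Dutch auction and $\hat P_n/F^{n-1}$ in the ladder, evaluated at the same arguments. This proves part 2. ∎

### Proof of Proposition 2.5

*Lower bounds.* Since $\bar F(t)\ge1/(1+t)$ and $f(\tau)=\tau^{-2}$, we have $\psi(\tau)\ge\tau^2$. The first bettor sees nothing, and $\tau^2/(1+\tau)^4$ decreases for $\tau\ge1$. Proposition 2.1 therefore gives
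$$C_N\ge E\,\frac{\tau_{(1)}^2}{(1+\tau_{(1)})^4}.$$
The pair $(N/\tau_{(1)},N/\tau_{(2)})$ converges in distribution to the first two arrival times $(\Gamma_1,\Gamma_2)$ of a unit Poisson process. By Fatou's lemma, $\liminf N^2C_N\ge E\Gamma_1^2=2$.

In a descending queue, the second term in Proposition 2.1 is at least $\tau_{(2)}^2/(1+\tau_{(1)}+\tau_{(2)})^4$. The ratio $\Gamma_1/\Gamma_2$ is uniform and independent of $\Gamma_2$. So the limiting lower bound increases by
$$E\,\frac{\Gamma_2^2\,\Gamma_1^4}{(\Gamma_1+\Gamma_2)^4}=6\int_0^1\Big(\frac x{1+x}\Big)^4dx=\frac{67}4-24\log2>0.11.$$
This proves part 2.

For part 3, drop the last term of (1) and substitute $x=1/t$:
$$\sqrt{P_N(\tau,1)}\ge\int_1^\tau\frac{F(t)^{(N-1)/2}}{(1+t)^2}\,dt\ge\int_{1/\tau}^1(1-x)^{(N+3)/2}dx=\frac{2F(\tau)^{(N+5)/2}}{N+5}.$$
The first place alone thus costs
$$N\,EP_N(\tau,1)\ge\frac{4N}{(N+5)^2(N+6)}.$$

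*The one-auction market.* Fix the permutation and the rivals of agent $i$. Let $c_i$ be the precision she would see as a loser. It does not depend on $\tau_i$ or on her report, and it is at least the best rival's precision $b$. Lemma 2.2 applies with $T=1$ and $T^+=1+c_i$. So truthful reporting is optimal, and all bets are almost surely positive.

A loser gains $\ell_i^2$, where
$$\ell_i=\frac1{2+c_i}-\frac1{1+c_i+\tau_i}\le\frac{\min(\tau_i,c_i)}{c_i^2}.$$
The winner's offer is worth at most $\ell_i^2$ to the threshold type $b$. By Minkowski's inequality, she gains at most $(\ell_i+G)^2$, where $G=1/\tau_{(2)}-1/\tau_{(1)}$. A second application gives
$$\sqrt{\text{subsidy}}\le\sqrt{EG^2}+\sqrt{N\,E\ell_1^2}.$$

The variable $G$ is a spacing of $N$ uniform variables, so $EG^2=2/((N+1)(N+2))$. Also $E\min(\tau,c)^2\le2c$, which gives $N\,E\ell_1^2\le2N^{-2}E(N/c_1)^3$.

The number of agents ahead of agent 1 in the permutation is uniform on $\{0,\dots,N-1\}$, and $E\tau=\infty$. By the law of large numbers, $N/c_1\to0$ in probability. Moreover $N/c_1\le N/b$, and $N/b$ has a bounded fourth moment because $1/b$ is the minimum of $N-1$ uniform variables. Hence $E(N/c_1)^3\to0$, and the subsidy is at most $(2+o(1))/N^2$. With the first lower bound, this proves part 1. ∎
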